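# Learning First-Order Definite Theories via Queries About the Teacher's Own Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selman and Fern proposed relevant object queries and pairing queries so that a teacher could be asked about familiar examples instead of synthetic ones. Their pairing algorithm nevertheless asks about examples formed by merging up to about $N$ of the teacher's examples, where $N$ is the number of atoms over $k$ variables. We ask what learning costs when a queried example may merge at most $r$ of them. For theories with $m$ clauses of $k$ variables, we give an algorithm whose number of queries and hypothesis size are $\exp O(\min\{N/r,\sqrt{NL/r}\})$ up to polynomial factors, where $L=\ln(4m\,k!)$. We prove unconditional lower bounds that match this exponent in several regimes. Polynomial learning is possible exactly when $r=\Omega(N/\log N)$. For constant $r$, even a single clause over a fixed binary vocabulary costs $\exp\Theta(k^{3/2}\sqrt{\log k})$, although unrestricted pairing learns it with $O(k^2)$ queries.

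## 1 Introduction

People have difficulty answering questions about examples that an algorithm has manufactured [6]. With this in mind, Selman and Fern [13] introduced queries that ask which objects of an example matter, and which objects of two examples correspond. Their algorithm Learn-PQ uses the second kind to learn definite theories with polynomially many queries and no membership queries.

However, only one argument of each pairing query in Learn-PQ need come from the teacher. The other is a stored clause, formed by intersecting earlier examples. After many intersections it may resemble nothing the teacher has seen. Is this avoidable, and if not, how many examples must be intersected?

We call an intersection of at most $r$ teacher examples an *$r$-blend*, and study learners that ask only about $r$-blends. The answer is governed by

$$\Phi=\min\left\{\frac Nr,\ \sqrt{\frac{NL}{r}}\right\}.$$

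Our results are as follows.

- Learning is possible at cost $\mathrm{poly}(m,N)\,e^{O(\Phi)}$ (Theorem 1). A variant also bounds the running time, losing a factor $\log N$ in the exponent (Theorem 2).
- For theories with many clauses, $\Phi$ is the correct exponent (Theorem 3). Consequently, the amount of merging in Learn-PQ can be reduced by a logarithmic factor, and by no more, if the cost is to stay polynomial (Corollary 1).
- The difficulty is already present for one clause, a case that is trivial in propositional logic. For each arity $a\ge2$ we determine the exponent within a factor $O(\log k)$ (Theorem 4). For $a=2$ and $r\le k^{1-\varepsilon}$ we determine it within a constant (Theorem 5).

The algorithms use no membership queries. The lower bounds allow membership queries on blends, randomization and unlimited computation.

## 2 Previous Work

The framework of [13] builds on Khardon's pairing algorithms [11]. Arias and Khardon gave VC-dimension lower bounds for first-order Horn expressions, which are polynomial in the size parameters [3]. They also showed that particular pairing algorithms can need exponentially many queries [4]. Our exponential bounds apply to every learner restricted to blends.

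The closest query model is that of Yang, Blum and Carbonell [14], where the learner asks whether two sampled examples satisfy a common term of a DNF. They showed by reduction that this does not make distribution-free PAC learning easier. Local membership queries [5] are another way to keep queries near real examples. We know of no earlier bounds in terms of the number of examples merged.

For DNF on $N$ variables with equivalence queries alone, Angluin proved a superpolynomial lower bound using approximate fingerprints [2]. Hellerstein, Kletenik, Sellie and Servedio [8] sharpened it to $2^{\Omega(\sqrt{N\log N})}$ for polynomially many terms. Following [7], they matched it with a computationally inefficient version-space algorithm. Theorem 3 uses the random targets of [2, 8], with a stronger property that makes the additional queries uninformative. The propositional bounds depend on having many terms, so they do not give our single-clause results.

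Lemma 1 uses a counting argument for random unions due to Hunter, Milojević, Sudakov and Tomon [9]. Our single-clause bounds rest on packing. Theorem 4 uses the local lemma, which was applied to hypergraph packing in [12]. Theorem 5 uses a graph packing theorem of Kang, Kim and Zhang [10].

## 3 Preliminaries

**Problem Setup.** Fix a finite set $P$ of predicates. A *theory* is a finite set of definite clauses without constants or function symbols. An *example* is a ground definite clause, viewed as a set of literals.

A clause $C$ *covers* $E$ if $C\theta\subseteq E$ for an injective substitution $\theta$. We then call $C\theta$ a *copy* of $C$ in $E$. A theory covers $E$ if one of its clauses does. Examples covered by the target $T$ are *positive*, and the others are *negative*. The operation variabilize replaces distinct objects by distinct variables.

The target has at most $m$ clauses, each with at most $k\ge1$ variables. The learner knows $P$, $m$ and $k$. We assume $N\ge2$ and $1\le r\le N$, so that $\Phi\ge1$.

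| Symbol | Meaning |
|---|---|
| $m$, $k$ | bounds on clauses and on variables per clause |
| $N$ | $\sum_{p\in P}k^{\mathrm{arity}(p)}$ |
| $L$ | $\ln(4m\,k!)$ |
| $r$ | largest permitted blend order |
| $\Phi$ | $\min\{N/r,\sqrt{NL/r}\}$ |

*Table 1. Notation.*

An example is *small* if it has at most $k$ objects. A *sub-example* is a subset containing the head. A small example has at most $N$ body literals, at most $2^N$ sub-examples, and at most $m\,k!$ copies of target clauses. There are at most $(N2^N+1)^m\le4^{mN}$ possible targets.

**Query Types.** We use the four queries of [13].

- $\mathrm{EQ}(H)$ returns "done" if the theory $H$ covers the same examples as $T$. Otherwise it returns a counterexample.
- $\mathrm{MQ}(E)$ says whether $E$ is positive.
- $\mathrm{ROQ}(E)$ returns a minimal set of objects that supports a copy of a target clause in $E$.
- $\mathrm{PQ}(E_1,E_2)$ returns false if no target clause covers both examples. Otherwise it picks copies $C\theta_1\subseteq E_1$ and $C\theta_2\subseteq E_2$ of one target clause and returns the map $\theta_2\theta_1^{-1}$.

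The teacher may give any legal answer. If an argument of ROQ or PQ is negative, the teacher just says which one.

**Blends.** The *restriction* $E[X]$ keeps the literals whose objects all lie in $X$. Let $\pi$ be an injection from a set $X$ of objects of $E_1$ to the objects of $E_2$. The *pairing* under $\pi$ is $\pi(E_1[X])\cap E_2$. It is isomorphic to a subset of each argument. It is positive whenever $\pi$ was returned by PQ. A set of literals without a head counts as negative.

**Definition 1.** A counterexample is a *blend of order 1*. Renaming objects and restricting preserve the order. Any pairing of blends of orders $i$ and $j$ is a blend of order $i+j$. An *$r$-blend* is a blend of order at most $r$. A learner is *$r$-faithful* if every argument of its MQs, ROQs and PQs is an $r$-blend.

The maps used to form a blend may be chosen by the learner.

**Definition 2.** A run ends when EQ returns "done". Its *cost* is the number of queries plus the total number of clauses submitted to EQ. We write $\mathrm{Cost}(r)$ for the least worst-case cost of an $r$-faithful learner.

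Hypothesis size has to be charged. The majority vote of any set of possible targets is itself a very large theory, so halving would otherwise succeed with $O(mN)$ EQs. Learn-PQ has cost $O(m^2N)$ and uses blends of order at most $N+2$.

## 4 Learning from Blends

**Overview.** Like Learn-PQ, our algorithm stores at most $m$ positive examples and pairs counterexamples with them. However, it submits many guessed generalizations of each stored example. A counterexample that escapes all the guesses must remove most of the weight of a certain prior distribution. This can happen fewer than $r$ times before the learner finds a positive example that most remaining theories reject. It then eliminates those theories and starts again with fresh examples.

Let $\mathcal V$ be a nonempty set of possible targets, and let $q(U)$ be the fraction of $\mathcal V$ that covers $U$. For a distribution $\mu$ on examples, let $\mu({\downarrow}J)$ be the probability of drawing a subset of $J$. Put $\beta=e^{-3\Phi}$.

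**Choosing a Prior.** The prior must contain only plausible guesses, while giving enough weight below every likely positive example.

**Lemma 1.** *Let $s$ be small with $q(s)\ge1/2$. There is a distribution $\mu=\mathrm{Prior}(s)$ on the sub-examples of $s$ such that:*

1. *$q(U)\ge\beta$ for every $U$ in the support of $\mu$;*
2. *$\mu({\downarrow}J)\ge e^{-2r\Phi}$ for every sub-example $J$ of $s$ with $q(J)\ge1/2$.*

*Proof.* If $\Phi=N/r$, take $\mu$ uniform on the sub-examples with $q\ge1/2$. Both properties hold, since $\beta<1/2$ and $2^{-N}\ge e^{-2r\Phi}$.

Otherwise $r\Phi^2=NL$ and $L\le\Phi\le N$. Define a distribution $\nu$ as follows. Choose a uniformly random theory of $\mathcal V$ among those covering $s$, and then a uniformly random copy in $s$ of one of its clauses. For every sub-example $U$,

$$\frac{q(U)}{m\,k!}\le\nu({\downarrow}U)\le2q(U).$$

Let $W$ be the union of $t=\lceil N/\Phi\rceil\le2N/\Phi$ independent draws from $\nu$. Since $\Pr[W=U]\le\nu({\downarrow}U)^t$ and $2^N\le e^{\Phi t}$,

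$$\Pr[q(W)<\beta]\le2^N(2\beta)^t\le(2e^{-2\Phi})^t\le e^{-Lt}.$$

If $q(J)\ge1/2$, then $\nu({\downarrow}J)\ge2e^{-L}$. Hence

$$\Pr[W\subseteq J,\ q(W)\ge\beta]\ge(2^t-1)e^{-Lt}\ge e^{-2NL/\Phi}=e^{-2r\Phi}.$$

Take $\mu$ to be the law of $W$ conditioned on $q(W)\ge\beta$. The case $J=s$ shows that this event has positive probability. □

**Lemma 2.** *Let $s$ be small with $\mu({\downarrow}s)>0$. There is a family $\mathrm{Guess}(s,\mu)$ of at most $\lceil N/\beta\rceil$ elements of the support of $\mu$ such that every sub-example $J$ of $s$ with $\mu({\downarrow}J)\ge\beta\mu({\downarrow}s)$ contains a member of the family.*

*Proof.* Draw $\lceil N/\beta\rceil$ times from $\mu$ conditioned on drawing a subset of $s$. A given $J$ contains none of the draws with probability at most $e^{-N}$. There are at most $2^N$ choices of $J$. □

```
1   V = all possible targets
2   repeat                                // one phase; q refers to V
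3   |  S = ∅
4   |  repeat
5   |  |  H = variabilize(union of Guess(s, μ) over (s, μ) in S)
6   |  |  E = EQ(H); if E = done then return H
7   |  |  if H covers E then
8   |  |  |  remove from V the theories covering E; end the phase
9   |  |  if PQ(E, s) returns a map for some (s, μ) in S then
10  |  |  |  J = the pairing of E and s under that map
11  |  |  else J = E[ROQ(E)]
12  |  |  if q(J) < 1/2 then
13  |  |  |  remove from V the theories not covering J; end the phase
14  |  |  if J came from line 10 then replace (s, μ) by (J, μ)
15  |  |  else add (J, Prior(J)) to S
```
*Algorithm Learn-Blend.*

**Correctness and Complexity.**

**Theorem 1.** *Learn-Blend is $r$-faithful and learns every target at cost $O(m^3N^2r\,e^{6\Phi})$.*

*Proof.* Every $J$ is small and positive, and the example in line 8 is negative. Thus the target is never removed from $\mathcal V$.

Every stored example $s$ has $q(s)\ge1/2$, and is a sub-example of the example for which its prior was made. By Lemma 1, $\mu({\downarrow}s)\ge e^{-2r\Phi}$, so Guess is defined.

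A new member of $S$ shares no covering target clause with an existing member, and members only shrink. Therefore $|S|\le m$.

Suppose $s$ is replaced by $J$. The hypothesis does not cover $E$, and $J$ is isomorphic to a subset of $E$. So $J$ contains no member of $\mathrm{Guess}(s,\mu)$, and Lemma 2 gives $\mu({\downarrow}J)<\beta\mu({\downarrow}s)$. A stored example that has been replaced $j$ times therefore satisfies

$$e^{-2r\Phi}\le\mu({\downarrow}s)\le e^{-3j\Phi}.$$

Hence $j<r$, and its order $j+1$ is at most $r$. This proves faithfulness. It also shows that a phase has at most $mr+1$ iterations.

In line 8, $E$ contains an isomorphic image of a guess $U$ with $q(U)\ge\beta$. Every theory covering $U$ is removed. In line 13, more than half of $\mathcal V$ is removed. So there are at most $1+2mN/\beta$ phases. Each iteration costs at most $m+2+m\lceil N/\beta\rceil$. Multiplying the three bounds gives the result. □

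**Bounding the Running Time.** Learn-Blend maintains an exponentially large version space. Randomization lets us dispense with it.

**Theorem 2.** *Suppose counterexamples have at most $n$ objects. There is a randomized $r$-faithful learner whose expected running time is $N^{O(\Phi)}$ times a polynomial in $m$, $n^k$ and the length of the longest counterexample.*

*Proof.* Put $d=\lceil\Phi\rceil$ and $\lambda=L/r$. If $\Phi=N/r$, put $h=u=1$. Otherwise put $h=\lceil N/\Phi\rceil$ and $u=\lceil he^\lambda\rceil$.

Each stored example $s$ has a buffer, initially empty. A *selection* includes fewer than $h$ of the current buffer entries and omits at most $u-h$ of them. A *candidate* is obtained by intersecting $s$ with a selection and deleting at most $d$ body literals. The learner acts as follows.

- On a negative counterexample, it deletes the clauses of $H$ that cover it.
- On a positive counterexample, it computes $J$ as in lines 9–11. A pairing with $s$ is appended to the buffer of $s$. A restriction becomes a new stored example.
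- When a buffer reaches $u$ entries, it replaces $s$ by a uniformly random entry and empties the buffer. At the $r$-th replacement it discards the stored example.
- After processing a positive counterexample, it rebuilds $H$ by variabilizing all candidates.

This learner is $r$-faithful and, as before, stores at most $m$ examples at a time. A positive candidate is never deleted from $H$. So a new buffer entry contains no current positive candidate.

If $\Phi=N/r$, each replacement removes more than $N/r$ body literals, and nothing is ever discarded.

In the other case, we claim that each copy $K\subseteq s$ of a target clause lies in fewer than $h$ entries of a full buffer. Suppose not. For $0\le j\le h$, let $I_j$ be the intersection of $s$ with the first $j$ entries containing $K$. For $j<h$, those $j$ entries formed a selection when the next entry containing $K$ arrived. Since $I_{j+1}$ is positive and lies in that entry, it was not a candidate. Thus $|I_j\setminus I_{j+1}|>d$. Then $s$ has more than $hd\ge N$ body literals, a contradiction.

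Each copy therefore survives a replacement with conditional probability at most $e^{-\lambda}$. A stored example starts with at most $e^L/4$ copies and always retains one. So it reaches its $r$-th replacement with probability at most $1/4$. At most $m$ stored examples are never discarded, so the expected number created is at most $4m/3$. Each accounts for at most $1+ru$ positive counterexamples. At most $|H|$ negative counterexamples follow each positive one.

It remains to bound $u$ and $|H|$. A buffer has at most $\binom uh$ selections, because each extends to a choice of exactly $h$ out of $u$ positions. This number is 1 when $\Phi=N/r$. Otherwise $\lambda h\le2\Phi$ and $u\le2Ne^\Phi$, and there are two cases.

- If $\lambda\le1$, then $u\le3N$ and $u-h\le2\lambda h+1$, so $\binom uh\le(3N)^{5\Phi}$.
- If $\lambda>1$, then $\binom uh\le(eu/h)^h\le e^{3\lambda h}\le e^{6\Phi}$.

Each selection gives at most $(N+1)^d$ candidates, so $|H|\le mN^{O(\Phi)}$. Coverage is tested by trying at most $n^k$ substitutions. □

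## 5 Lower Bounds

### 5.1 An uninformative teacher

We construct targets with so many copies in each positive counterexample that any $2r$ counterexamples have a copy in common. The teacher can then answer object-based queries truthfully without consulting the target.

**Definition 3.** A *frame* consists of an example $F$ with at most $k$ objects, and nonempty sets $\Omega_0\subseteq\Omega$ of body literals over those objects. No predicate of $F$ may occur in $\Omega$. The set $\Omega$ must be invariant under the automorphism group $\Gamma$ of $F$. We put $\alpha=|\Omega_0|/|\Omega|$.

Given $w\ge1$, form each of $G_1,\dots,G_m$ from $w$ independent uniform draws from $\Omega_0$. The *random target* $T$ has the clauses variabilize$(F\cup G_i)$. For $U\subseteq\Omega$, it covers $F\cup U$ exactly when $\sigma G_i\subseteq U$ for some $i$ and some $\sigma\in\Gamma$.

Write $E_Z=F\cup(\Omega\setminus Z)$. We call $T$ *$y$-resilient* if it covers $E_Z$ for every $Z\subseteq\Omega$ with $|Z|\le y$.

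**Lemma 3.** *Let $z=\lceil2w/\alpha\rceil$. Suppose the random target is $2rz$-resilient with probability at least $1/2$. Then for every $r$-faithful learner there are a target and a legal teacher on which, with probability at least $3/4$, the cost exceeds*

$$M=\frac{2^w}{8m|\Gamma|}.$$

*Proof.* We describe a strategy that does not depend on $T$. A *frame literal* is one whose predicate occurs in $F$. An example with fewer than $|F|$ frame literals is negative for every choice of the $G_i$.

*Equivalence queries.* Given $H$ with at most $M$ clauses, consider all copies of its clauses in $F\cup\Omega$.

1. If some copy does not contain $F$, return it as a negative counterexample.
2. Otherwise, if some copy is $F\cup U$ with $|U|\le|\Omega_0|/2$, return it as a negative counterexample.
3. Otherwise, return as a positive counterexample some $E_Z$ with $|Z|\le z$ that $H$ does not cover.

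We check that this $E_Z$ exists. In case 3, two copies of one clause differ by an element of $\Gamma$. So there are at most $M|\Gamma|$ copies $F\cup U$, each with $|U|>\alpha|\Omega|/2$. A set of $z$ uniform draws from $\Omega$ misses a given $U$ with probability at most $(1-\alpha/2)^z\le e^{-w}$. Since $M|\Gamma|e^{-w}<1$, some $Z$ meets every $U$.

*Other queries.* Call a blend *full* if it is isomorphic to some $E_Z$ with $|Z|\le rz$. The teacher treats exactly the full blends as positive. To an ROQ on a full blend it returns all the objects. For a PQ on two full blends, it identifies them with $E_{Z_1}$ and $E_{Z_2}$ and returns the identity map.

*Legality.* Suppose $T$ is $2rz$-resilient and covers no example returned in case 2. Then all counterexamples are legal, and all full blends are positive.

A blend that involves a negative counterexample is negative. A blend of order $j$ built from positive counterexamples either has fewer than $|F|$ frame literals, or is isomorphic to some $E_Z$ with $|Z|\le jz$. This follows by induction on its construction. Deleting an object loses a frame literal. A pairing of $E_{Z_1}$ and $E_{Z_2}$ that keeps all frame literals uses a map $\sigma\in\Gamma$, and equals $E_{\sigma Z_1\cup Z_2}$. Thus every $r$-blend that is not full is negative.

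Every copy of a target clause in a full blend uses all its objects, so the ROQ answers are legal. By resilience, one copy lies in both $E_{Z_1}$ and $E_{Z_2}$, so the PQ answers are legal.

*Conclusion.* Run the learner against this strategy until its cost exceeds $M$. The transcript is independent of $T$. Each example from case 2 is covered by $T$ with probability at most $m|\Gamma|2^{-w}$. Conditioned on resilience, the transcript is therefore illegal with probability at most $2Mm|\Gamma|2^{-w}=1/4$. By averaging, some fixed target achieves this bound. Its teacher follows the strategy for as long as it is legal, and the strategy never says "done". □

### 5.2 Many clauses

**Theorem 3.** *Suppose $P$ contains a nullary predicate Goal and a binary predicate Next, and its other predicates supply at least $N/2$ atoms. Let $m\ge N^2$ and $\Psi=\min\{N/r,\sqrt{N\ln m/r}\}$. Then*

$$\mathrm{Cost}(r)\ge\frac{2^{\lfloor\Psi/16\rfloor}}{8m}.$$

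*If also $m\ge k!$, then $\mathrm{Cost}(r)=e^{\Theta(\Phi)}$ up to factors polynomial in $m$.*

*Proof.* Take

$$F:\quad \mathrm{Next}(1,1),\ \mathrm{Next}(1,2),\ \mathrm{Next}(2,3),\dots,\mathrm{Next}(k-1,k)\to\mathrm{Goal}.$$

Its automorphism group is trivial. Let $\Omega=\Omega_0$ contain all body literals with the other predicates. Put $w=\lfloor\Psi/16\rfloor$, so that $z=2w$. We may assume $w\ge1$, and hence $N\ge16$.

A set $Z$ of size at most $2rz$ has density $p\le8rw/N\le1/2$ in $\Omega$. Each $G_i$ misses it with probability

$$(1-p)^w\ge e^{-2pw}\ge e^{-16rw^2/N}\ge m^{-1/2}.$$

So $Z$ meets every $G_i$ with probability at most $e^{-\sqrt m}\le e^{-N}$. A union bound over at most $2^N$ sets gives resilience with probability at least $1/2$. Now apply Lemma 3.

If $m\ge k!$, then $L\le3\ln m$, so $\Psi=\Theta(\Phi)$. Theorem 1 supplies the upper bound. □

**Corollary 1.** *For vocabularies as in Theorem 3, with $N\to\infty$ and $r=r(N)$, an $r$-faithful learner with cost polynomial in $m$ and $N$ exists if and only if $r=\Omega(N/\log N)$.*

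*Proof.* If $N/r=O(\log N)$, use Theorem 1. Conversely, take $m=N^2$ in Theorem 3. Polynomial cost forces $\Psi=O(\log N)$, which forces $N/r=O(\log N)$. □

This includes the setting of [13], where $k$ and the arity are constant. Their algorithm Learn-ROQ asks only about the teacher's examples, but assumes that EQ returns a negative counterexample whenever one exists. The corollary shows that without some such assumption, no algorithm of that kind has polynomial cost.

### 5.3 A single clause

With one clause, resilience must come from the many ways of binding its variables. For $a\ge2$, let $P_a$ consist of Goal, Next, unary predicates $I_1,\dots,I_a$, and one predicate $R$ of arity $a$. Constants below may depend on $a$. For $m=1$ we have $N=\Theta(k^a)$ and $L=\Theta(k\ln k)$.

We use the following form of the local lemma [1]. Suppose finitely many events are determined by independent variables. Suppose also that, for each event, the events sharing a variable with it (itself included) have total probability at most $1/4$. Then with positive probability none occurs. This follows from the general form by giving each event a weight of twice its probability.

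**Theorem 4.** *Fix $a\ge2$, and let $P=P_a$ and $m=1$. There is $c_a>0$ such that, for large $k$ and $r\le c_ak^a/\ln^2k$,*

$$\Omega\left(\min\left\{\frac{k^a}{r\ln k},\sqrt{\frac{k^{a+1}}r}\right\}\right)\le\ln\mathrm{Cost}(r)\le O\left(\min\left\{\frac{k^a}r,\sqrt{\frac{k^{a+1}\ln k}r}\right\}\right).$$

*Proof.* The upper bound is Theorem 1. For the lower bound, put $c=1/(64a(16a^2)^a)$ and $d_0=\lceil24a^2\ln k\rceil$, and define

$$g=\left\lfloor\min\left\{\frac k{8a^2},\frac{ck^a}{rd_0^2}\right\}\right\rfloor,\qquad d=\left\lfloor\sqrt{\frac{ck^a}{rg}}\right\rfloor,\qquad w=gd.$$

For small enough $c_a$ we have $g\ge1$. Also $d\ge d_0$ and $rgd^2\le ck^a$. Since $w\ge\frac12\sqrt{cgk^a/r}$, it suffices to show that $\ln\mathrm{Cost}(r)=\Omega(w)$.

*The frame.* Let $\ell=8ag$ and $h=\lfloor k/(a\ell)\rfloor\ge1$. The objects form disjoint sorts $V_1,\dots,V_a$, with $V_i$ marked by $I_i$. Each sort consists of $\ell$ directed Next-cycles of length $h$. The head is Goal. Automorphisms permute and rotate the cycles of each sort, so

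$$|\Gamma|=(h^\ell\ell!)^a\le k^{a\ell}\le e^{w/3}.$$

Let $\Omega$ consist of the $R$-literals on $V_1\times\dots\times V_a$, so that $|\Omega|\ge(k/2a)^a$. Call $g$ cycles of each sort *active*. Let $\Omega_0$ consist of the literals of $\Omega$ whose objects all lie on active cycles. Then $\alpha=(8a)^{-a}$ and $z=2(8a)^aw$.

*Resilience.* The number of draws for $G_1$ that touch a given active cycle is binomial with mean $d$. By the Chernoff bound, it exceeds $2d$ with probability at most $e^{-d/3}$. So with probability at least $1/2$, every active cycle touches at most $2d$ literals. Fix such a $G_1$.

Let $|Z|\le2rz$. Its density $p$ in $\Omega$ satisfies

$$2dp\le8(16a^2)^a\,\frac{rgd^2}{k^a}\le\frac1{8a}.$$

Map each active cycle independently onto a uniformly random cycle of its sort, with a uniformly random rotation. There are two kinds of bad event.

- Two active cycles of one sort receive the same image. This has probability $1/\ell$.
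- A literal of $G_1$ lands in $Z$. Its objects lie on different cycles, so its image is uniform on $\Omega$ and this has probability $p$.

The events involving any one cycle have total probability at most $g/\ell+2dp\le1/(4a)$. Each event involves at most $a$ cycles. By the local lemma, some choice avoids them all. That choice extends to $\sigma\in\Gamma$ with $\sigma G_1\cap Z=\emptyset$.

Thus the target is $2rz$-resilient. Lemma 3 gives $\mathrm{Cost}(r)\ge2^we^{-w/3}/8\ge e^{w/3}/8$. □

### 5.4 Binary predicates

Two graphs on the same number of vertices *pack* if some bijection between their vertex sets maps no edge to an edge. The next theorem alone relies on the following case of the main result of the preprint [10].

> There is $c_0>0$ such that two $v$-vertex graphs with maximum degrees $\Delta_1,\Delta_2\ge2$, one of them bipartite, pack whenever $\Delta_1\Delta_2\le c_0v\ln\min\{\Delta_1,\Delta_2\}$.

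**Theorem 5.** *Fix $\varepsilon>0$, and let $P=P_2$ and $m=1$. For large $k$ and $r\le k^{1-\varepsilon}$,*

$$\ln\mathrm{Cost}(r)=\Theta\left(k^{3/2}\sqrt{\frac{\ln k}r}\right).$$

*Proof.* The upper bound is Theorem 1. For the lower bound, take $F$ to be $I_1(1),\dots,I_1(k)\to\mathrm{Goal}$, so that $|\Gamma|=k!$. Let $\Omega$ contain the $R$-literals on all ordered pairs of distinct objects. Let $\Omega_0$ contain those on $A\times B$, for disjoint sets $A,B$ of size $g=\lfloor k/4\rfloor$.

For a small constant $\eta>0$, put $d=\lfloor\eta\sqrt{k\ln k/r}\rfloor$ and $w=gd$. For large $k$,

$$\alpha\ge1/20,\qquad z\le10kd,\qquad d\ge k^{\varepsilon/2},\qquad rd=o(k).$$

By the Chernoff bound, the bipartite graph $G_1$ has maximum degree at most $2d$ with probability at least $1/2$. Fix such a $G_1$.

Let $|Z|\le2rz$. As an undirected graph, $Z$ has average degree at most $40rd$. So it has $2g$ vertices of degree at most $80rd$. Let $Z'$ be the graph they induce.

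Add edges to $G_1$ and $Z'$ until their maximum degrees are exactly $2d$ and $80rd$, keeping $G_1$ bipartite. If $\eta$ is small enough in terms of $\varepsilon$, the product of these degrees satisfies

$$160rd^2\le160\eta^2k\ln k\le c_0\cdot2g\ln(2d).$$

The two graphs therefore pack. The packing extends to a permutation $\sigma$ of all the objects with $\sigma G_1\cap Z=\emptyset$. Lemma 3 gives $\mathrm{Cost}(r)\ge2^w/(8\,k!)=e^{\Omega(w)}$. □

## 6 Summary and Future Work

Pairing queries replace membership queries efficiently only when the learner may ask about heavily merged examples. Blends of order $\Theta(N/\log N)$ are necessary and sufficient for polynomial cost. With blends of constant order, one clause over binary predicates already costs $\exp\Theta(k^{3/2}\sqrt{\log k})$. This exceeds every polynomial in the $k^k$ search that pairing queries were introduced to avoid.

Two quantitative gaps remain. For a single clause outside the range of Theorem 5, the exponents in Theorem 4 differ by a factor of up to $O(\log k)$. Also, the algorithm with the optimal exponent uses unrestricted computation, while Theorem 2 loses a factor $\log N$ in the exponent.

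Finally, our lower bounds concern hypotheses that are definite theories, as in [13], and counterexamples chosen by an adversary. We leave open how much merging is needed with other hypothesis languages or with randomly drawn examples.
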